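\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of a Corrected Nash Equilibrium Solution for Periodic Double Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a periodic double auction (PDA) with complete information. Buyers with fixed requirements place one bid per round, for finitely many rounds, against a supply curve that covers their total demand. Manvi and Subramanian state that an explicit joint policy is a Markov perfect Nash equilibrium (MPNE) of this game. That theorem is false as stated: it fails with two buyers, three asks and two rounds, however costly it is to buy outside the auction. We change the choice of the price-setting buyer and of her bid. We then give a short proof that the new policy is an MPNE whenever the asks lie below the bid cap and the outside price is at least the cap. Under the same assumptions, the argument proves the original claim when enough rounds remain, and gives a necessary and sufficient condition for it otherwise.
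\end{abstract}

\section{Introduction}\label{sec:intro}
A double auction matches the bids of buyers with the asks of sellers and fixes the price at which they trade. In a periodic double auction (PDA), this is done several times for the same commodity. Day-ahead energy markets are the standard example: a broker has a number of chances to cover her load, and pays a high balancing price for any shortfall. Cheap supply that she leaves today may be gone tomorrow, so she must plan against both the deadline and the other brokers.

Equilibria of single-round double auctions are a classical subject \cite{CS,SW}. For PDAs, Manvi and Subramanian \cite{MS} introduced the Markov game used here. They proposed a joint policy $\pi_*$ in which one buyer sets the price and all others bid the cap, and their main theorem asserts that $\pi_*$ is a Markov perfect Nash equilibrium (MPNE). A sequel \cite{MCS} treats buyers who may also sell; we make no claim about its results. Equilibria with a single price setter who serves the residual market are familiar from one-round electricity auctions \cite{FH,FFH}. In Yoon's one-round analysis \cite{Yoon}, that role goes to the bidder with the lowest break-even price, and it does so below as well. We know of no other proof of the theorem of \cite{MS}, and of no earlier correction.

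We do not prove that theorem at its stated strength, because it is false (Proposition~\ref{prop:counter}). We prove its full conclusion, for every round and every state, for a corrected policy $\sigma$ of the same form (Theorem~\ref{thm:main}). We also determine exactly where the conclusion holds for $\pi_*$ itself (Theorem~\ref{thm:original}). The argument in \cite{MS} goes through five kinds of deviation, two roles and two regimes, and uses a lemma comparing successive clearing prices. Ours has one case distinction. If a deviating buyer lets all her rivals be served, she is left with the most expensive part of the required supply. If she does not, all prices have already risen to the price setter's bid. No result of \cite{MS} is used.

The following assumptions hold throughout. First, the supply curve and the requirements are known to all, and the supply covers the total requirement. Second, the number of rounds is fixed, unsold asks carry over, and no new supply or demand arrives. Third, a buyer places at most one bid per round, for no more than she still needs. Fourth, bids are capped at a price $p_{\max}$ that exceeds every ask. Finally, any shortfall is bought outside the auction at a unit price $\Psi\ge p_{\max}$. These are the assumptions of \cite{MS}, except that \cite{MS} also requires distinct requirements and $\Psi>\beta p_{\max}$ with $\beta>1$.

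\section{The Clearing Mechanism}\label{sec:clearing}
Consider one round. The asks are price-quantity pairs $(p_1,q_1),\dots,(p_M,q_M)$, with $q_j>0$ and $0\le p_1\le\dots\le p_M<p_{\max}$. Put $S_j=q_1+\dots+q_j$ and $S_0=0$. We label the units of supply by $t\in(0,S_M]$, so that the ask price of unit $t$ is the nondecreasing step function
\[
P(t)=p_j\qquad\text{for } S_{j-1}<t\le S_j .
\]
Buyer $b\in\{1,\dots,N\}$ has an outstanding requirement $Q^b\ge0$, and is \emph{active} if $Q^b>0$. The total requirement is $D=\sum_bQ^b\le S_M$. A bid of $b$ is a pair in $[0,p_{\max}]\times[0,Q^b]$.

Bids are taken in decreasing order of price, with ties broken by any fixed rule. They are matched with the cheapest unsold units as long as the bid price is at least the ask price. All trades of the round take place at one \emph{clearing price}, the average of the last bid price and the last ask price that trade a positive quantity. Two properties are immediate.
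\begin{itemize}
\item[(C1)] Units are sold in the order of their labels, and never below their ask price.
\item[(C2)] If a bid at price $p$ is not completely filled, then every ask priced at most $p$ is sold out.
\end{itemize}
In particular, a bid at $p_{\max}$ is always filled. Otherwise fewer than $D$ units would be sold, whereas by (C2) all $S_M\ge D$ units would be.

\section{The Markov Game Model}\label{sec:game}
The game has rounds $1,\dots,H$. A state $s$ lists the outstanding requirements and the unsold asks, and satisfies $D\le S_M$. Each round subtracts the traded quantities from both lists, which preserves this inequality. A buyer pays the clearing price for each unit she receives, and pays $\Psi$ for each unit she still needs after round $H$. We write $V^{b,h}_\pi(s)$ for the expected total cost of buyer $b$ when play starts in round $h$ at state $s$ and follows the joint policy $\pi=(\pi^b,\pi^{-b})$. A policy is \emph{Markov} if its bid depends only on the round and the state.

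\begin{definition}
A joint Markov policy $\pi$ is \emph{stable at $(h,s)$} if
\begin{equation}\label{eq:nash}
V^{b,h}_{\pi}(s)\le V^{b,h}_{\tilde\pi^b,\pi^{-b}}(s)
\end{equation}
for every buyer $b$ and every policy $\tilde\pi^b$. It is an \emph{MPNE} if it is stable at every $(h,s)$.
\end{definition}

We allow $\tilde\pi^b$ to be randomized and to depend on the history. Every profitable deviation that we exhibit is deterministic and Markov, so all our results also hold for that smaller class, which is the one treated in \cite{MS}. An inactive buyer neither trades nor pays, so only active buyers need be considered.

\section{A Nash Policy with One Bid per Round}\label{sec:policy}
Fix $(h,s)$ with $D>0$. Let $k=H-h+1$ be the number of rounds left, and let $\phi$ be the buyer with the largest requirement. Ties between equal requirements are always broken by index.

The \emph{tail} of an active buyer $b$ is the interval
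\[
I_b=(D-Q^b,\,D].
\]
These are the units that she must buy if everyone else is served first. A \emph{menu} is a finite set $A\subset[0,p_{\max}]$. Rounding the asks up to the menu gives the nondecreasing function
\[
P_A(t)=\min\{a\in A\cup\{\Psi\}: a\ge P(t)\}.
\]
Define
\begin{equation}\label{eq:w}
w_b=\min_{|A|\le k}\ \frac1{Q^b}\int_{I_b}P_A(t)\,dt .
\end{equation}
Thus $w_b$ is the least average price of the tail when at most $k$ auction prices may be used. This minimization is a form of the classical assortment problem \cite{Sad}.

The minimum is attained by a nonempty subset of the finite set $P(I_b)$. Indeed, lower each $a\in A$ to the largest element of $P(I_b)$ not exceeding it, and delete $a$ if there is none. This does not increase $P_A$ on $I_b$, and neither does adding a price to an empty menu. We call a nonempty minimizer $A\subseteq P(I_b)$ an \emph{optimal menu} for $b$.

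For an active buyer $c$ and a price $p\in P(I_c)$, the \emph{$(c,p)$-profile} consists of the bids
\[
(p,Q^c)\ \text{ for } c,\qquad (p_{\max},Q^b)\ \text{ for each active } b\ne c .
\]
This form of bidding is taken from \cite{MS}. The corrected policy is
\begin{equation}\label{eq:sigma}
\sigma(h,s)=\text{the $(\phi,\min A)$-profile},
\end{equation}
where $A$ is an optimal menu for $\phi$, say the lexicographically first. It is deterministic and Markov.

To state the policy of \cite[Eq.~(3)]{MS}, put
\begin{gather*}
u=\min\{j:D\le S_j\},\qquad z=u-(H-h),\\
v^b=\min\{j:D-Q^b<S_j\}.
\end{gather*}
The tail of $b$ meets exactly the asks $v^b,\dots,u$. Then
\begin{equation}\label{eq:pi}
\pi_*(h,s)=
\begin{cases}
(\phi,p_{v^\phi})\text{-profile} & \text{if } H-h\ge u-v^\phi,\\
(\psi,p_z)\text{-profile} & \text{otherwise},
\end{cases}
\end{equation}
where $\psi$ has the smallest requirement among the active buyers $b$ with $v^b\le z$. The first case says that $I_\phi$ meets at most $k$ asks.

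The next two lemmas give the outcome and the cost of such bids.

\begin{lemma}\label{lem:clear}
Suppose that in round $h$ all active buyers bid their whole requirements, buyer $c$ at a price $p\in P(I_c)$ and the others at higher prices. Then the clearing price is $p$, the others are served in full, and $c$ receives the units $t\in I_c$ with $P(t)\le p$.
\end{lemma}
\begin{proof}
Let $T$ be the largest $t\in I_c$ with $P(t)=p$. The higher bids take $(0,D-Q^c]$, where $P\le p$. Buyer $c$ then takes the nonempty interval $(D-Q^c,T]$. Matching stops there, since either $T=D$ or the next ask exceeds $p$. The last bid and the last ask to trade both have price $p$.
\end{proof}

\begin{lemma}\label{lem:upper}
In Lemma~\ref{lem:clear}, let $p=\min A$ for an optimal menu $A$ of $c$. If $c$ follows $\sigma$ after round $h$, her total cost is at most $w_cQ^c$.
\end{lemma}
\begin{proof}
We use induction on $k$. In round $h$ she pays $p=P_A(t)$ for each $t\in I_c$ with $P(t)\le p$. Let $J$ be the rest of $I_c$, which we may assume is nonempty. On $J$ we have $P_A=P_{A\setminus\{p\}}$, so it suffices to bound her later cost by $\int_JP_{A\setminus\{p\}}$. If $k=1$, then $A\setminus\{p\}$ is empty and this integral is her outside payment. If $k>1$, she is the only active buyer in round $h+1$, and her tail consists of the units of $J$. Since $|A\setminus\{p\}|\le k-1$, the induction hypothesis and \eqref{eq:w} give the bound.
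\end{proof}

\section{Equilibrium Analysis}\label{sec:analysis}
All deviations are handled by one lower bound.

\begin{lemma}\label{lem:lower}
Let $b$ be active, and suppose that in round $h$ her rivals bid as in a $(c,p)$-profile. Whatever she bids, and whatever anyone bids later, her total cost is at least
\[
w_bQ^b\ \text{ if } b=c,\qquad \min\{p,w_b\}\,Q^b\ \text{ if } b\ne c .
\]
\end{lemma}
\begin{proof}
Suppose first that all her rivals are served in full in round $h$. All units sold in that round have the same price, so we may regard the rivals as receiving $(0,D-Q^b]$. They are inactive afterwards. By (C1), buyer $b$ obtains an initial part of $I_b$ in the auctions, and pays $\Psi$ per unit in place of the rest. Let $A$ be the set of clearing prices that occur from round $h$ on, so that $|A|\le k$. Her payment for unit $t\in I_b$ lies in $A\cup\{\Psi\}$ and is at least $P(t)$. Hence she pays at least $\int_{I_b}P_A\ge w_bQ^b$.

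Suppose instead that some rival is not served in full. Bids at $p_{\max}$ are always filled, so this rival is $c$, and $b\ne c$. By (C2), every ask priced at most $p$ is sold out in round $h$, and one of these has price exactly $p$. By (C1), the clearing price of this round and of every later round is at least $p$. So is $\Psi$. Hence she pays at least $pQ^b$.
\end{proof}

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:intro}, in particular adequate supply and $\Psi\ge p_{\max}$, the policy $\sigma$ in \eqref{eq:sigma} is an MPNE.
\end{theorem}
\begin{proof}
Fix $(h,s)$, and let $p=\min A$ be the bid price of $\phi$. For every active $b$,
\begin{equation}\label{eq:order}
p\le w_\phi\le w_b .
\end{equation}
The first inequality holds because $P_A\ge p$. For the second, $I_b$ is a final segment of $I_\phi$. So for every menu $B$, the nondecreasing function $P_B$ has at least as large an average on $I_b$ as on $I_\phi$.

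Under $\sigma$, buyer $\phi$ pays at most $w_\phi Q^\phi$ by Lemma~\ref{lem:upper}. Every other active buyer pays $pQ^b=\min\{p,w_b\}Q^b$, by Lemma~\ref{lem:clear} and \eqref{eq:order}. By Lemma~\ref{lem:lower}, no deviation costs less on any play, and hence none costs less in expectation.
\end{proof}

The same lemmas decide how much of the original statement is true.

\begin{theorem}\label{thm:original}
Under the same assumptions, let $\pi_*$ be the policy in \eqref{eq:pi}, and fix $(h,s)$ with $D>0$.
\begin{itemize}
\item[(i)] If $H-h\ge u-v^\phi$, then $\pi_*$ is stable at $(h,s)$.
\item[(ii)] Otherwise, $\pi_*$ is stable at $(h,s)$ if and only if
\begin{equation}\label{eq:test}
p_z\le w_\phi\quad\text{and}\quad\int_{I_\psi}\max\{P,p_z\}\le w_\psi Q^\psi .
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
(i) The tail $I_\phi$ meets at most $k$ asks. By Lemma~\ref{lem:clear}, $\phi$ buys its cheapest units at their ask price. If she is still active, she is then alone, with $k-1$ rounds left and a tail that meets at most $k-1$ asks. By induction she pays $\int_{I_\phi}P$ in total. This is at most $w_\phi Q^\phi$, since $P\le P_A$ for every menu $A$. Every other active buyer pays $p_{v^\phi}Q^b$, and $p_{v^\phi}\le w_b$ because $P\ge p_{v^\phi}$ on $I_b\subseteq I_\phi$. Lemma~\ref{lem:lower} now gives \eqref{eq:nash}.

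(ii) By Lemma~\ref{lem:clear}, each active $b\ne\psi$ pays $p_zQ^b$. What remains of $I_\psi$ after round $h$ meets at most $u-z=k-1$ asks, so $\psi$ buys it at the ask prices, as in (i). Her total cost is therefore the integral in \eqref{eq:test}. If \eqref{eq:test} holds, stability follows from Lemma~\ref{lem:lower} and $w_\phi\le w_b$.

For the converse, an active buyer $b$ may bid $(\min A,Q^b)$, where $A$ is an optimal menu for her, and follow $\sigma$ afterwards. By Lemma~\ref{lem:upper}, this costs at most $w_bQ^b$, provided that all her active rivals bid above $\min A$. The proviso always holds for $\psi$, whose rivals bid $p_{\max}$. So $\psi$ gains if the second inequality in \eqref{eq:test} fails. If the first fails, an optimal menu $A$ for $\phi$ has $\min A\le w_\phi<p_z$, so the proviso holds for $\phi$. Under $\pi_*$ she pays at least $p_zQ^\phi>w_\phi Q^\phi$, whether or not she is $\psi$. So $\phi$ gains.
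\end{proof}

\section{A Numerical Example}\label{sec:example}
Condition \eqref{eq:test} can fail. The following instance is checked directly from the auction rules. Take $H=2$, $p_{\max}=10$, two buyers with $Q^1=4$ and $Q^2=3$, and the asks
\[
(1,5),\qquad(8,1),\qquad(9,2).
\]
The requirements are distinct, and the supply $8$ exceeds the demand $7$.

\begin{proposition}\label{prop:counter}
In this instance, for every $\Psi$, buyer~1 lowers her cost under $\pi_*$ from $32$ to $20$ by changing only her first bid. Hence the theorem in Section~V of \cite{MS} is false for every choice of $\beta$.
\end{proposition}
\begin{proof}
In round 1 we have $u=3$ and $v^1=v^2=1$, so $H-h=1<u-v^\phi$. The second case of \eqref{eq:pi} applies, with $z=2$ and $\psi=2$. Buyer~1 bids $(10,4)$ and buyer~2 bids $(8,3)$. Six units trade at price $8$. Buyer~1 receives four of them and pays $32$.

Now let buyer~1 bid $(1,4)$ instead. Five units trade at price $1$, three going to buyer~2 and two to buyer~1. In round~2 she is alone, needs two units, and faces the asks $(8,1)$ and $(9,2)$. There $\pi_*$ bids $(9,2)$, which is filled at price $9$.\footnote{We let $\psi$ range over active buyers, as the clearing table of \cite{MS} requires. If the inactive buyer~2 could be $\psi$, buyer~1 would bid $10$ here and pay $21$ in total, which is still less than $32$.} She pays $2+18=20$ in total and buys nothing outside the auction.
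\end{proof}

The example locates the error in \cite{MS}. The proof of the second lemma in its Section~V asserts that a buyer who bids below $p_z$ runs short of rounds and must buy at the price $\Psi$. But one bid can clear several asks, so she need never pay $\Psi$.

Table~\ref{tab:example} also shows the corrected policy, for $\Psi>10$. The four units in the tail of buyer~1 have asks $1,1,8,9$. The menus $\{1,9\}$, $\{1,8\}$ and $\{8,9\}$ cost $20$, $10+\Psi$ and $33$. So $\{1,9\}$ is optimal, and $w_\phi=5<8=p_z$, in agreement with Theorem~\ref{thm:original}.

\begin{table}[h]
\centering
\caption{First-round prices and total costs}
\label{tab:example}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Play & Bid prices & Clearing price & Costs\\
\hline
$\pi_*$ & $10,\ 8$ & $8$ & $32,\ 25$\\
Buyer 1 deviates & $1,\ 8$ & $1$ & $20,\ 3$\\
$\sigma$ & $1,\ 10$ & $1$ & $20,\ 3$\\
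\hline
\end{tabular}
\end{table}

\section{Conclusion}
Under the assumptions of Section~\ref{sec:intro}, the PDA has a deterministic MPNE of the form proposed in \cite{MS}. The largest buyer bids as though she were last in line, and everyone else bids the cap. No rival gains by taking her place, because a shorter tail has at least as high an average price. The original policy is stable when the remaining rounds suffice to buy the largest tail one ask at a time. With fewer rounds, it is stable exactly when \eqref{eq:test} holds. We have not treated insufficient supply, where bids at the cap may be rationed, or incomplete information.

\begin{thebibliography}{9}

\bibitem{CS}
K.~Chatterjee and W.~Samuelson, ``Bargaining under incomplete information,'' \emph{Operations Research}, vol.~31, no.~5, pp.~835--851, 1983.

\bibitem{SW}
M.~A. Satterthwaite and S.~R. Williams, ``Bilateral trade with the sealed bid $k$-double auction: Existence and efficiency,'' \emph{Journal of Economic Theory}, vol.~48, no.~1, pp.~107--133, 1989.

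\bibitem{MS}
B.~Manvi and E.~Subramanian, ``A Nash equilibrium solution for periodic double auctions,'' arXiv:2310.02582, 2023.

\bibitem{MCS}
B.~Manvi, S.~Chandlekar, and E.~Subramanian, ``Optimizing prosumer policies in periodic double auctions inspired by equilibrium analysis,'' in \emph{Proc. 33rd International Joint Conference on Artificial Intelligence}, 2024, pp.~2931--2939. Extended version: arXiv:2405.04125.

\bibitem{FH}
N.-H.~M. von der Fehr and D.~Harbord, ``Spot market competition in the UK electricity industry,'' \emph{The Economic Journal}, vol.~103, no.~418, pp.~531--546, 1993.

\bibitem{FFH}
N.~Fabra, N.-H. von der Fehr, and D.~Harbord, ``Designing electricity auctions,'' \emph{RAND Journal of Economics}, vol.~37, no.~1, pp.~23--46, 2006.

\bibitem{Yoon}
K.~Yoon, ``Uniform price auction with quantity constraints,'' arXiv:2409.04047, 2024.

\bibitem{Sad}
W.~Sadowski, ``A few remarks on the assortment problem,'' \emph{Management Science}, vol.~6, no.~1, pp.~13--24, 1959.

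\end{thebibliography}
\end{document}
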